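# A Direct Proof that the Entropic Least Core Converges to the Nucleolus

Claude

*Autonomous unpublished manuscript*

## Abstract

The least core of a coalitional game can contain many payoff vectors, and the nucleolus chooses among them lexicographically. Kera, Yamauchi, and Nagarajan (2026) showed that the entropic least core (ELC), which minimizes a log-sum-exp of the excesses, tends to the nucleolus as the temperature vanishes. Their proof invokes an exponential-penalty theorem whose limit is described by a hierarchy of minimax problems. We prove their full result from first principles, with no hierarchy and no induction. We differentiate the objective in one fixed direction, separate the terms by sign, and take logarithms. In the limit, two maxima are equal, and this equality settles the whole lexicographic comparison. The existence and uniqueness of the nucleolus follow along the way. With an integer direction, the same equation bounds the distance to the nucleolus by a constant times the temperature, where the constant depends only on the number of players.

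## 1 Introduction

Attribution methods in machine learning often treat features or training examples as players who share the value of a coalitional game. The least core (Maschler et al., 1979) divides this value so that the largest shortfall of a coalition is as small as possible, and Yan and Procaccia (2021) advocated it as an attribution rule. Several divisions may achieve the optimum. The nucleolus (Schmeidler, 1969) resolves the ambiguity by also minimizing the smaller shortfalls, in decreasing order.

Kera et al. (2026) recently proposed reaching the nucleolus through smooth optimization. Their main theoretical result, Proposition 4.2 of their paper, states that ELC is unique, is nearly optimal for the least-core problem, and converges to the nucleolus.

The convergence statement is the difficult one. The smoothed objective tends to the largest shortfall, whereas the nucleolus also depends on shortfalls whose share of that objective is exponentially small. Kera et al. leave this difficulty to a theorem of Alvarez (2000).

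In this note, we resolve it with the stationarity equation in a single direction. A coalition whose payoff does not change in that direction is absent from the equation, however large its shortfall. The dominant remaining terms are therefore the ones that decide the lexicographic comparison.

The note makes two contributions.

- We prove all three statements of Kera et al. (Proposition 4.2). The proof cites no result from optimization or game theory, and does not assume that the nucleolus exists or is unique.
- As a supplement, we derive from the same equation an explicit linear convergence rate, uniform over all $n$-player games (Proposition 4.3).

## 2 Related work

Lexicographic limits of smooth minimizers have been found in several fields. Descloux (1963) proved that best $\ell_p$ approximations from a subspace of $\mathbb R^m$ tend to the strict uniform approximation, and Quesada et al. (2002) gave an asymptotic expansion. Cominetti and San Martín (1994) determined the limit and the asymptotics of the exponential-penalty path of a linear program. Alvarez (2000) treated convex programs, characterizing the limit by nested minimax problems. Mo and Walrand (2000) obtained max-min fair network rates as limits of utility maximizers. Abernethy et al. (2024) proved convergence of exponential-loss minimizers on every set where the iterative lexicographic algorithm is stable, and showed that polytopes are such sets.

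Our proof borrows two ideas. First, it is standard to pass to a limit point and test it against a fixed perturbation. Mo and Walrand, whose argument is closest in spirit to ours, do so by constructing an improving perturbation from the bottleneck links of the network and estimating its gain. Second, the limiting equation (4) below is a dual form of the balancedness criterion of Kohlberg (1971). The sorting argument that follows it also underlies the description of the nucleolus by objections and counterobjections (Osborne and Rubinstein, 1994) and the lexicographic optimality of max-min fair vectors (Radunović and Le Boudec, 2007).

The simplification is that (4) can be read directly from the logarithm of the stationarity equation, in an arbitrary direction. No improving perturbation has to be constructed, and no auxiliary optimization problem appears. For the supplementary rate, we use rounding by simultaneous Diophantine approximation, in the manner of Frank and Tardos (1987).

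## 3 Preliminaries

Fix players $N=\{1,\dots,n\}$ with $n\ge2$, and any function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. Put $\mathcal S=2^N\setminus\{\emptyset,N\}$ and $M=|\mathcal S|$. Since $n\ge2$, every singleton belongs to $\mathcal S$. For $x\in\mathbb R^n$, let $x(S)=\sum_{i\in S}x_i$. The *excess* of $S$ is $e_S(x)=v(S)-x(S)$. The *efficient* payoffs form the hyperplane $\mathcal X=\{x:x(N)=v(N)\}$.

### 3.1 Least core and nucleolus

**Definition 3.1 (Least-core value).** With $\hat\varepsilon(x)=\max_{S\in\mathcal S}e_S(x)$, the least-core value is $\varepsilon^*=\min_{x\in\mathcal X}\hat\varepsilon(x)$.

**Definition 3.2 (Nucleolus).** Let $\theta(x)=(\theta_1(x),\dots,\theta_M(x))$ list the excesses $e_S(x)$, $S\in\mathcal S$, from largest to smallest. The nucleolus $x_{\rm nuc}$ is the point of $\mathcal X$ at which $\theta$ is lexicographically smallest.

As in Kera et al., individual rationality is not required, so this is the point also known as the prenucleolus.

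### 3.2 The log-sum-exp bound

Take real numbers $a_S$ and weights $c_S>0$, indexed by a nonempty finite set. For every $\eta>0$,

$$
\max_S a_S+\eta\log\min_S c_S\;\le\;\eta\log\sum_S c_S\exp(a_S/\eta)\;\le\;\max_S a_S+\eta\log\sum_S c_S. \tag{1}
$$

For the lower bound, keep one term with the largest $a_S$. For the upper bound, replace every $a_S$ by the largest.

## 4 Entropic least core

### 4.1 Definition and properties

**Definition 4.1 (ELC; Kera et al., 2026).** For a temperature $\eta>0$, let

$$
F_\eta(x)=\sum_{S\in\mathcal S}\exp\bigl(e_S(x)/\eta\bigr),\qquad \varepsilon_\eta(x)=\eta\log F_\eta(x).
$$

The $\eta$-ELC is the minimizer $x_\eta$ of $\varepsilon_\eta$, or equivalently of $F_\eta$, over $\mathcal X$.

With unit weights, (1) reads

$$
\hat\varepsilon(x)\le\varepsilon_\eta(x)\le\hat\varepsilon(x)+\eta\log M. \tag{2}
$$

**Proposition 4.2 (ELC properties; Kera et al., 2026).** Every game with $n\ge2$ players has these properties.

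1. For each $\eta>0$, the minimizer $x_\eta$ exists and is unique.
2. We have $0\le\hat\varepsilon(x_\eta)-\varepsilon^*\le\eta\log M$, and $\lim_{\eta\to0^+}\varepsilon_\eta(x_\eta)=\varepsilon^*$.
3. We have $\lim_{\eta\to0^+}x_\eta=x_{\rm nuc}$.

Appendix A gives the complete proof.

**Balance view.** A transfer among the players helps some coalitions and hurts others. At $x_\eta$, the marginal effects of the two groups on $F_\eta$ cancel. At zero temperature, this cancellation says that the two groups have the same largest excess. Hence every transfer hurts one of the worst-off coalitions that it affects, and the result is lexicographically worse.

### 4.2 Distance to the nucleolus

The error bounds of Kera et al. concern objective values. The same cancellation also controls the payoff itself.

**Proposition 4.3 (Payoff accuracy).** Let $Q=(2n)^n$. For every game with $n\ge2$ players and every $\eta>0$,

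$$
\|x_\eta-x_{\rm nuc}\|_\infty\le\eta\,Q\log(nMQ).
$$

Appendix B proves this bound and shows that the order $\eta$ cannot be improved. For a fixed linear program, linear order is familiar from the asymptotics of Cominetti and San Martín (1994). The bound here holds at all temperatures, and its constant does not depend on $v$.

## 5 Conclusion

We obtained the convergence of ELC to the nucleolus from one stationarity equation and the log-sum-exp bound. The limit is compared with each competing payoff in a single step, so the successive excess levels never need to be identified.

**Limitations and future work.** Proposition 4.2 is due to Kera et al., and our contribution to it is the proof. We use exact minimizers, affine excesses, and the freedom to move both ways along any direction in $\mathcal X$. The argument therefore does not replace the nonlinear theorem of Alvarez or the results of Abernethy et al. on approximate minimizers. The constant in Proposition 4.3 is too large to guide the choice of temperature in practice, and we have not determined its best dependence on $n$.

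## Appendix A. The ELC limit from stationarity

This appendix proves Proposition 4.2 using only the definitions, the bound (1), and its special case (2).

*Proof of Proposition 4.2.*

**A unique minimizer (statement 1).** If $x\in\mathcal X$ and $\hat\varepsilon(x)\le B$, then $x_i\ge v(\{i\})-B$ for every $i$. The coordinates have a fixed sum, so these payoffs form a bounded set. By (2), the continuous functions $\hat\varepsilon$ and $\varepsilon_\eta$ both have compact sublevel sets in $\mathcal X$, and so attain their minima.

Every term of $F_\eta$ is convex, and the singleton terms add up to the strictly convex function $\sum_i\exp((v(\{i\})-x_i)/\eta)$. Hence $x_\eta$ is unique.

**The value bound (statement 2).** Let $x^*$ minimize $\hat\varepsilon$ on $\mathcal X$. Both claims follow from (2) and the minimality of $x_\eta$:

$$
\varepsilon^*\le\hat\varepsilon(x_\eta)\le\varepsilon_\eta(x_\eta)\le\varepsilon_\eta(x^*)\le\varepsilon^*+\eta\log M.
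$$

**The limit (statement 3).** By statement 2, the payoffs $x_\eta$ with $\eta\le1$ lie in one compact sublevel set of $\hat\varepsilon$. Let $y$ be their limit along some sequence $\eta\to0^+$, and fix any $z\in\mathcal X$ with $z\ne y$. We show that $\theta(y)$ is lexicographically smaller than $\theta(z)$.

Put $d=z-y$. Since $d(N)=0$, the function $t\mapsto F_\eta(x_\eta+td)$ is minimal at $t=0$. Setting its derivative to zero and separating the terms by sign gives

$$
\sum_{S:\,d(S)<0}|d(S)|\exp\bigl(e_S(x_\eta)/\eta\bigr)=\sum_{S:\,d(S)>0}d(S)\exp\bigl(e_S(x_\eta)/\eta\bigr). \tag{3}
$$

Neither sum is empty, because $d$ has a negative and a positive coordinate. Apply $\eta\log$ to both sides and let $\eta\to0^+$ along the sequence. The weights $|d(S)|$ do not depend on $\eta$, so (1) yields

$$
\max_{S:\,d(S)<0}e_S(y)=\max_{S:\,d(S)>0}e_S(y). \tag{4}
$$

Call this number $\tau$, and let $T$ attain the left maximum. Suppose that $k\ge0$ coalitions have excess above $\tau$ at $y$. By (4), each of them has $d(S)=0$, so it has the same excess at $z$. In addition, $e_T(z)=\tau-d(T)>\tau$. Therefore

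$$
\theta_j(z)\ge\theta_j(y)\quad(j\le k),\qquad \theta_{k+1}(z)>\tau=\theta_{k+1}(y),
$$

and $\theta(y)$ is lexicographically smaller than $\theta(z)$.

As $z$ was arbitrary, $y$ is the unique lexicographic minimizer $x_{\rm nuc}$. The bounded path thus has only one limit point as $\eta\to0^+$, and it converges to that point. $\square$

**Continuity in the temperature.** Kera et al. also describe the path as continuous. To check this, let $\eta_j\to\eta>0$. The payoffs $x_{\eta_j}$ are bounded by statement 2. Passing to the limit in $F_{\eta_j}(x_{\eta_j})\le F_{\eta_j}(x_\eta)$ shows that each of their limit points minimizes $F_\eta$, and hence equals $x_\eta$.

**Relation to earlier proofs.** Kera et al. obtain (2) from the entropic variational formula and uniqueness from a covariance formula for the Hessian. For the limit, they reparametrize $\mathcal X$, add a variable, identify ELC with a penalty trajectory, and apply Theorem 3.1 of Alvarez (2000). The route of Abernethy et al. (2024) establishes existence and uniqueness of the lexicographic optimum (their Theorems 1 and 2). It then proves stability of polytopes through semicontinuity of value functions (Theorem 4), and shows that loss minimizers approximately solve every stage of the iterative algorithm (Lemma 1 and Theorem 5). In the present setting, the passage from (3) to (4) and the sorting step after it replace both routes to the limit.

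## Appendix B. A uniform convergence rate

Nothing in this appendix is needed for Proposition 4.2. To bound $x_\eta-x_{\rm nuc}$, we round its direction to an integer vector, so that every weight in (3) is at least one.

*Proof of Proposition 4.3.* Put $u=x_\eta-x_{\rm nuc}$ and $\delta=\|u\|_\infty$. We may assume $\delta>0$.

**Rounding the direction.** We use Dirichlet's pigeonhole argument. Divide $[0,1)^n$ into $Q$ half-open cubes of side $1/(2n)$. Two of the points $ju/\delta \bmod 1$, for $j=0,\dots,Q$, lie in the same cube. Subtracting them gives an integer $1\le q\le Q$ and a vector $d\in\mathbb Z^n$ with $\|qu/\delta-d\|_\infty<1/(2n)$. In particular,

$$
|q\,u(S)/\delta-d(S)|<\tfrac12\qquad\text{for all }S\subseteq N.
$$

Integrality forces $d(N)=0$ and $\|d\|_\infty=q$. With $\mu=\delta/(2q)$, it also gives

$$
d(S)>0\ \Rightarrow\ u(S)>\mu,\qquad d(S)<0\ \Rightarrow\ u(S)<-\mu. \tag{5}
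$$

**Applying stationarity.** Equations (3) and (4), with $y=x_{\rm nuc}$, hold for every nonzero direction of sum zero, and hence for this $d$. Take $\tau$ and $T$ as in Appendix A. Since $e_S(x_\eta)=e_S(x_{\rm nuc})-u(S)$, (5) gives $e_T(x_\eta)>\tau+\mu$, and $e_S(x_\eta)<\tau-\mu$ whenever $d(S)>0$. Moreover, $|d(T)|\ge1$ and $|d(S)|\le nq$ for all $S$. Keeping only the term $T$ on the left of (3), we obtain

$$
\exp\bigl((\tau+\mu)/\eta\bigr)\le nMq\,\exp\bigl((\tau-\mu)/\eta\bigr).
$$

Thus $\delta=2q\mu\le\eta\,q\log(nMq)\le\eta\,Q\log(nMQ)$. $\square$

**The linear order is attained.** Let $n=3$ and $v(\{1,2\})=v(\{1,3\})=-1$, with all other values zero. Then $\hat\varepsilon(0)=0$, while every other efficient payoff gives some singleton a positive excess. Hence $x_{\rm nuc}=0$. By uniqueness and the symmetry of players 2 and 3, we have $x_\eta=\eta(2a,-a,-a)$ for some $a$, and stationarity reads

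$$
e^{2a}-e^{-2a}+e^{a}-e^{-a-1/\eta}=0.
$$

The left side increases with $a$. For $\eta\le1$, its value at $a=-0.1$ is at least $e^{-0.2}-e^{0.2}+e^{-0.1}-e^{-0.9}>0.09$. Therefore $a<-0.1$, and $\|x_\eta-x_{\rm nuc}\|_\infty>\eta/5$ for all $0<\eta\le1$.
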